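# Zero-Latency Spike Codes Match Offline Spline Approximation up to an Unavoidable Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse coder chooses its atoms after seeing the whole signal, whereas a sensory neuron must decide whether to fire from the past alone. This paper determines the cost of that restriction for signals close to piecewise polynomials. The encoder is the convolve-then-threshold ensemble of Chattopadhyay and Banerjee. It uses the dyadic dilates, in both polarities, of any one compactly supported kernel of zero mean and bounded variation, with refractory periods a small fixed fraction of the kernel lengths. We construct a decoder with zero latency.

Let a signal bounded by $b$ on $[0,\tau]$ lie within $L^2$ distance $\sigma$ of a $K$-piece polynomial with arbitrary knots, of degree less than the kernel's number of vanishing moments. A threshold depending only on $K,\sigma,b,\tau$ then gives error $O(\sigma)$ from $O(K\log(2+b^2\tau/\sigma^2))$ spikes. For large $b^2\tau/\sigma^2$, every zero-latency code needs this order of events in the worst case, even if it is recurrent, randomized, and sends arbitrary messages. If the best $K$-piece error decays like $K^{-s}$, the logarithm disappears. For every bounded signal, the distortion plus the weighted spike count is also at most a constant times the optimal value of convolutional basis pursuit denoising with the ensemble's kernels. The constants depend on the kernel, and on $s$ where it appears. Finally, under a mild condition on long kernels, the loss of every zero-latency convolve-then-threshold code becomes polynomial when the competing dictionary contains sustained tones.

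## I. Introduction

Sparse coding is a leading account of why sensory systems use few spikes [2], [3]. Its codes are computed by pursuit algorithms, or by recurrent networks in which neurons compete to explain a stimulus [4], [5]. Chattopadhyay and Banerjee [1] study a much simpler mechanism. Each neuron filters the input and fires when the result reaches a threshold, which is raised briefly after each spike. The neurons do not interact, yet in experiments the code competes with convolutional basis pursuit denoising (CBPDN).

The theory in [1] does not bound the number of spikes by the sparsity of the signal. Its perfect reconstruction theorem uses thresholds chosen to fire at the signal's own atoms. Its minimum-norm decoder also lags the input, since a spike changes the estimate only at earlier times. A basic question therefore remains. Can uncoupled neurons, read out in real time, do as well as the best sparse code computed with hindsight?

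**Related Work and Contribution:** Time encoding gives exact recovery on bandlimited, shift-invariant and finite rate of innovation models, provided the firing is dense enough for the model [6]–[9]. Carbajal and Romero [10] allow general signals and timing errors, and bound the error in terms of the threshold and an approximate bandwidth. The closest construction to ours is that of Pedersen, Lindeberg and Gerstoft [11], who feed causal wavelets into integrate-and-fire neurons of both polarities. They bound the error by the threshold times the channel bandwidths, and study the trade-off with spike rate experimentally. We know of no earlier guarantee that compares a feedforward, zero-latency spike code with the best offline sparse approximation of the same signal.

Several ingredients are classical. The functional (8) below, and its comparison with piecewise polynomials, follow Donoho and Johnstone [12]. The passage to approximation rates is standard in nonlinear approximation [13], [14]. Those results concern offline reconstruction. Reproducing formulas with one-sided kernels were developed by Rychkov [15], and inverting irregular sampling through an oscillation estimate goes back to Feichtinger and Gröchenig [16]. Our lower bound is related in spirit to the logarithmic bound of Yi and Zhang [17] for online tracking in the uniform norm.

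The contributions are as follows.

1. Sections III and IV construct a zero-latency decoder for the dyadic ensemble generated by any compactly supported kernel of zero mean and bounded variation. One inequality bounds both its error and the spike count, and it tolerates small timing errors.
2. Section V compares the code with free-knot splines and with the CBPDN objective. No separation or incoherence of the atoms is assumed.
3. Section VI shows that the two spline bounds are optimal up to constants, in the worst case, among all zero-latency event-based codes.
4. Section VII shows that a restriction on the dictionary is needed. Subject to a condition on long kernels, sustained tones force a polynomial loss on zero-latency convolve-then-threshold codes.

## II. Coding

The following assumptions hold in Sections II–V.

1. The input belongs to the class $\mathcal F$ of real measurable functions $X$ supported in $[0,\tau]$ with $|X|\le b$.

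2. A real kernel $\phi$ is supported in $[0,1]$, has total variation $V<\infty$ on $\mathbb R$, and satisfies $\|\phi\|_2=1$ and $\int\phi=0$. Let $r\ge1$ be the least integer with $\int t^r\phi(t)\,dt\ne0$. It exists by the Weierstrass theorem.

3. For each $j\in\mathbb Z$, put $h_j=2^j$ and $\Phi^j(t)=h_j^{-1/2}\phi(t/h_j)$. Scale $j$ has two neurons, driven by $y_j=\Phi^j*X$ and by $-y_j$.

A truncated gammatone, rescaled, satisfies the second assumption for a suitable phase $\theta$, because its integral is a linear combination of $\cos\theta$ and $\sin\theta$.

We use the threshold law of [1]. A neuron with parameters $C,M,d>0$ and previous spike times $t_p$ fires whenever its drive reaches
$$T(t)=C+M\sum_{t_p<t}\Big(1-\frac{t-t_p}{d}\Big)_+ .\tag{1}$$
All our neurons have the same baseline $C$. At scale $j$, the other two parameters are
$$M_j=3b\sqrt{h_j},\qquad d_j=\delta h_j .\tag{2}$$
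The constant $\delta\le 1/V$ depends only on $\phi$ and is fixed in Section III. Unlike in [1], the refractory period thus scales with the kernel.

The decoder receives the identity of the neuron that fired and a possibly delayed time stamp. A spike of scale $j$ fired at $t_i$ arrives at an arbitrary time
$$t_i'\in[t_i,\,t_i+\eta_j],\qquad \eta_j=d_jC/M_j .\tag{3}$$

**Notation:**

- $\|\cdot\|$ is the $L^2(\mathbb R)$ norm, and $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$.
- $X^*$ is the reconstruction, and $D=\int_0^\tau|X-X^*|^2$ is the distortion.
- $N$ is the number of spikes fired in $[0,\tau]$.
- $c$ is a positive constant that may change from line to line. It depends only on $\phi$ unless stated otherwise.
- A *cell* of scale $j$ is a nonempty set $I=[kh_j,(k+1)h_j)\cap[0,\tau]$ with $k\in\mathbb Z$. For such a cell, $Y_I(f)=\sup_{t\in I}|\Phi^j*f(t)|$. A sum over $I$ runs over all scales and their cells.

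**Lemma 1.** *Let a neuron obey (1) with a continuous drive $y$, where $y(0)=0$.*

*(a) We have $y\le T$ at all times, with equality at the spikes.*

*(b) If $y(t)\ge C$, there is a spike in $(t-d,t]$.*

*(c) If $y\le M/2$ on $[0,\tau]$, consecutive spikes in $[0,\tau]$ are more than $d/2$ apart.*

**Proof:** Parts (b) and (c) are essentially Corollaries 0.3 and 0.1 of [1]. The threshold starts above the drive, is continuous between spikes, and jumps upward after each spike. This gives (a). If there is no spike in $(t-d,t)$, then $T(t)=C$, so $y(t)\ge C$ forces a spike at $t$. Finally, for a time $d/2$ after a spike we have $T\ge C+M/2$, which gives (c). $\square$

Since $\|\phi\|_1\le1\le\|\phi\|_\infty\le V$, the drives satisfy
$$|y_j|\le\min\Big(b\sqrt{h_j},\ \frac{b\tau V}{\sqrt{h_j}}\Big),\qquad |y_j(t)-y_j(t')|\le\frac{bV|t-t'|}{\sqrt{h_j}} .\tag{4}$$
Only scales with $C^2/b^2\le h_j\le(b\tau V/C)^2$ can fire, so $O(\log(2+b^2\tau/C^2))$ neurons suffice. At these scales $\eta_j\ge\delta C^2/(3b^2)$. The spike times may therefore be rounded up to a clock with that period, and $O(\log(2+b^2\tau/C^2))$ bits describe each spike.

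## III. Decoding

A decoder has *zero latency* if, for every $t$, the restriction of $X^*$ to $[0,t]$ is determined by the spikes received in $[0,t]$. An operator is *causal* if its output up to any time depends only on its input up to that time.

The decoder rests on two lemmas. The first controls the error made by holding a sample. Write $\omega_au(t)=\sup_{|t'-t|\le a}|u(t')-u(t)|$.

**Lemma 2.** *For $f\in L^2(\mathbb R)$, let $f_j=\Phi^j*f$. For every $a>0$,*
$$\sum_j\frac{\|f_j\|^2}{h_j}\le c\|f\|^2,\qquad \sum_j\frac{\|\omega_{ah_j}f_j\|^2}{h_j}\le c\,a^{3/2}\|f\|^2,\qquad \sum_IY_I(f)^2\le c\|f\|^2 .$$

**Proof:** See the Appendix. $\square$

The second lemma gives an approximate inverse of the filter bank that uses only the past.

**Lemma 3.** *There are a constant $\Gamma$ and integrable filters $\Psi^j$ supported in $[0,\infty)$, depending only on $\phi$, such that*
$$\Big\|\sum_j\Psi^j*u_j\Big\|^2\le\Gamma^2\sum_j\frac{\|u_j\|^2}{h_j},\qquad \Big\|f-\sum_j\Psi^j*\Phi^j*f\Big\|\le\frac14\|f\| \tag{5}$$
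*whenever the right sides are finite.*

**Proof:** The Laplace transform $F$ of $\phi$ is entire and bounded on the imaginary axis. Near zero, $F(z)=\mu z^r+O(z^{r+1})$ with $\mu\ne0$. Hence
$$\Big|\frac{F(z)}{\mu z^r}-1\Big|\le c|z|\qquad(z\in i\mathbb R\setminus\{0\}).$$
For a number $\Lambda\ge1$ to be chosen, define
$$H(z)=\Big(\frac z{1+z}\Big)^{r+1}\Big(1+\frac{r+1}{1+z}\Big),\qquad Q(z)=H(2z)-H(z),\qquad G(z)=\frac{Q(\Lambda z)}{\mu z^r}.$$
We have $H(z)=O(z^{r+1})$ at zero and $H(z)=1+O(z^{-2})$ at infinity. For nonzero imaginary $z$, it follows that $|Q(z)|\le c\min(|z|^{r+1},|z|^{-2})$ and, by telescoping, that $\sum_jQ(h_jz)=1$. Therefore
$$\Big|\sum_jG(h_jz)F(h_jz)-1\Big|\le c\sum_j|h_jz|\,|Q(\Lambda h_jz)|\le\frac c\Lambda ,$$
with $c$ independent of $\Lambda$. Fix $\Lambda$ so that the right side is at most $1/4$.

The real rational function $G$ vanishes at zero and at infinity, and its poles lie in $\{-1/\Lambda,-1/(2\Lambda)\}$. It is thus the Laplace transform of an exponentially decaying function $\psi$ supported in $[0,\infty)$. Also, $\Gamma^2=\sup_\xi\sum_j|G(ih_j\xi)|^2$ is finite.

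Set $\Psi^j(t)=h_j^{-3/2}\psi(t/h_j)$. The Fourier transforms of $\Psi^j$ and $\Phi^j$ are $h_j^{-1/2}G(ih_j\xi)$ and $h_j^{1/2}F(ih_j\xi)$. The Cauchy–Schwarz inequality in $j$ and Plancherel's theorem give the first bound in (5), including convergence of the series in $L^2$. The choice of $\Lambda$ gives the second. $\square$

**The decoder.** For each received spike, evaluate (1) using the arrival times of that neuron's spikes. Multiply the result by the neuron's polarity, and call it the *value* $a_i$ of the spike.

Call a time $t$ *active* at scale $j$ if a spike of that scale arrived in $(t-2d_j,t]$. In that case, take the latest such spike, breaking ties by a fixed rule, and set $\vartheta_j(t)=t_i'$ and $v_j(t)=a_i$. At inactive times, set $\vartheta_j(t)=t$ and $v_j(t)=0$. Silence is thus read as a measurement with value zero.

Define the linear operator
$$Wf=\sum_j\Psi^j*\big((\Phi^j*f)\circ\vartheta_j\big).\tag{6}$$
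Since $0\le t-\vartheta_j(t)\le2\delta h_j$, Lemmas 2 and 3 give
$$\|\mathrm{Id}-W\|\le\tfrac14+c\,\Gamma\delta^{3/4}.$$
We fix $\delta\le1/V$ so small that this is at most $1/2$. The bound then holds for every finite spike train. The reconstruction is
$$X^*=W^{-1}Z=\sum_{n\ge0}(\mathrm{Id}-W)^nZ,\qquad Z=\sum_j\Psi^j*v_j .\tag{7}$$
Equivalently, $X^*$ is the output of the stable feedback loop $X^*=Z+(\mathrm{Id}-W)X^*$.

## IV. Zero-Latency Reconstruction

The performance of the code is governed by
$$\mathcal R(X)=\sum_I\min\big(Y_I(X)^2,\ C^2\big).\tag{8}$$

**Theorem 1 (Zero-Latency Reconstruction Theorem).** *The decoder (7) has zero latency. For every $C>0$, every $X\in\mathcal F$, and all delays satisfying (3),*
$$D+C^2N\le c\,\mathcal R(X).$$

**Import and Proof Idea:** A cell in which the drive reaches $C$ costs a bounded number of spikes, however large the drive is. Any other cell is charged only the square of its drive. Neither the encoder nor the decoder depends on $\tau$, so the theorem applies to every initial segment of an unending bounded stream. No assumption on the Gram matrix of the spikes is needed.

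**Proof:** The functions $\vartheta_j$ and $v_j$ up to time $t$ depend only on arrivals up to $t$. Moreover, $\vartheta_j(t)\le t$, and all filters are supported in $[0,\infty)$. Thus $W$ is causal, and each term of (7), restricted to $[0,t]$, is determined by those arrivals. The same holds for the $L^2$ limit. The series also shows that $W^{-1}$ is causal and has norm at most $2$.

Next we count spikes. A cell containing a spike of its own scale has $Y_I(X)\ge C$. By (4) and Lemma 1(c), it contains at most $2(2/\delta+1)\le6/\delta$ such spikes. Hence
$$C^2N\le\frac6\delta\,\mathcal R(X).\tag{9}$$

It remains to bound $e_j=y_j\circ\vartheta_j-v_j$. If $C>b\sqrt{h_j}$, then scale $j$ is never active and $|e_j|=|y_j|<C$. Otherwise $\eta_j\le d_j/3$, and (4) shows that $y_j$ changes by at most $V\delta C/3\le C$ over a time $\eta_j$. There are then two cases.

*Active times.* The spikes of one neuron are more than $d_j/2$ apart, so the delays preserve their order. At a given spike, only the two preceding spikes can contribute to (1), whether firing times or arrival times are used. Each contribution changes by at most $M_j\eta_j/d_j=C$. So $|a_i-y_j(t_i)|\le2C$, and
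$$|e_j(t)|=|y_j(t_i')-a_i|\le3C .$$

*Inactive times.* Neither neuron fired in $(t-\eta_j-d_j,\,t-\eta_j]$, since such a spike would have arrived in $(t-2d_j,t]$. Lemma 1(b) gives $|y_j(t-\eta_j)|<C$. Hence $|y_j(t)|<2C$, and
$$e_j(t)^2=y_j(t)^2\le4\min(y_j(t)^2,C^2).$$

Each spike of scale $j$ makes a time interval of length at most $2\delta h_j$ active. Combining the two cases with (9),
$$\sum_j\frac1{h_j}\int_0^\tau e_j^2\le18\,\delta C^2N+4\mathcal R(X)\le112\,\mathcal R(X).$$
By (6) and (7), $X-X^*=W^{-1}\sum_j\Psi^j*e_j$. Each $e_j$ vanishes at negative times. By causality, replacing it with $e_j\mathbf 1_{[0,\tau]}$ leaves the error on $[0,\tau]$ unchanged. The first bound in (5) now gives $D\le448\,\Gamma^2\mathcal R(X)$. Together with (9), this proves the theorem. $\square$

## V. Comparison With Offline Sparse Codes

A *$K$-piece spline* is a function that is a polynomial of degree less than $r$ on each of at most $K$ intervals partitioning $[0,\tau]$, and is zero elsewhere. Its knots are arbitrary, and it need not be continuous. Let $\sigma_K(X)$ be the $L^2$ distance from $X$ to the set of these splines.

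**Theorem 2 (Sparse Approximation Theorem).** *Let $X\in\mathcal F$ and $K\ge1$.*

*(a) For every $C>0$,*
$$D+C^2N\le c\Big[\sigma_K(X)^2+C^2K\log\Big(2+\frac{b^2\tau}{KC^2}\Big)\Big].$$

*(b) Given $\sigma>0$, set $L=\log(2+b^2\tau/\sigma^2)$ and $C=\sigma/\sqrt{KL}$. Whenever $\sigma_K(X)\le\sigma$,*
$$D\le c\,\sigma^2\qquad\text{and}\qquad N\le c\,KL .$$

**Import and Proof Idea:** In (a), one run of the encoder competes with every number and placement of knots. The kernels annihilate polynomials of degree less than $r$, so each knot is visible in at most two cells per scale.

The theorem also covers the ensemble's own dictionary when $\phi$ is piecewise polynomial of degree less than $r$. The second difference of a hat function is a continuous example. A combination of $K$ arbitrary shifts and dilates of the reversed kernel, restricted to $[0,\tau]$, is then an $O(K)$-piece spline. For such kernels, (b) applies to every signal in $\mathcal F$ within $\sigma$ of a $K$-term element of the class $\mathcal G$ of [1], whatever its coefficients and shifts.

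**Proof:** Let $S$ be a $K$-piece spline, and let $0=x_1<x_2<\cdots$ be the left endpoints of its pieces. Call a cell of scale $j$ *marked* if it meets some interval $(x_k,x_k+h_j)$. Each scale has at most $2K$ marked cells.

If $t$ lies in an unmarked cell, then $S$ is a single polynomial on $(t-h_j,t)$, so $\Phi^j*S(t)=0$. Thus $Y_I(X)=Y_I(X-S)$ on unmarked cells. By Lemma 2, these cells contribute at most $c\|X-S\|^2$ to $\mathcal R(X)$.

Put $u=b^2\tau/(KC^2)$. Using (4), we bound the marked cells in four ranges, which together cover all scales.

- If $h_j<C^2/b^2$, each cell contributes at most $b^2h_j$. The total is at most $4KC^2$.
- At most $1+\log_2^+u$ scales satisfy $C^2/b^2\le h_j\le\tau/K$. Each contributes at most $2KC^2$.
- If $\tau/K<h_j\le\tau$, scale $j$ has at most $2\tau/h_j$ cells. The total is at most $4KC^2$.
- If $h_j>\tau$, there is one cell, which contributes at most $\min(C^2,b^2\tau^2V^2/h_j)$. The total is at most $C^2(3+\log_2^+(V^2Ku))$.

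These four bounds sum to at most $cC^2K\log(2+u)$. Taking the infimum over $S$ and applying Theorem 1 proves (a).

In (b), we have $u=Lb^2\tau/\sigma^2$, so $2+u\le(2+b^2\tau/\sigma^2)^2$. Part (a) then gives $D+C^2N\le c\sigma^2$, which contains both claims. $\square$

The next two theorems have no logarithmic loss.

**Theorem 3 (Rate Theorem).** *Let $s,U>0$. Suppose that $X\in\mathcal F$, $\|X\|\le U$, and $\sigma_K(X)\le UK^{-s}$ for all $K\ge1$. For any integer $n\ge1$, the baseline $C=Un^{-s-1/2}$ gives*
$$N\le c\,n\qquad\text{and}\qquad D\le c\,U^2n^{-2s},$$
*where $c$ depends only on $\phi$ and $s$.*

For $0<s<r$ and $1/\nu=s+1/2$, Petrushev's theorem [13], [14] states that $\sigma_K(X)\le c_{r,s}K^{-s}|X|_{B^s_{\nu,\nu}[0,\tau]}$. Bounded signals in these Besov spaces are therefore tracked in real time at the offline rate.

For $1\le q\le r$, an *atom of order $q$* is a function $g$ supported in an interval of some length $\ell$, whose distributional derivative $g^{(q)}$ is a measure of total variation at most $\ell^{1/2-q}$.

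**Theorem 4 (Basis Pursuit Theorem).** *Let $1\le q\le r$ and $1/(q+\frac12)<p\le1$. For every $X\in\mathcal F$ and $C>0$,*
$$D+C^2N\le c\,\inf\Big\{\Big\|X-\sum_k\alpha_kg_k\Big\|^2+C^{2-p}\sum_k|\alpha_k|^p\Big\}.$$
*The infimum is over all finite linear combinations of atoms of order $q$, and $c$ depends only on $\phi$ and $p$.*

The choice $p=q=1$ is always allowed, and each $V^{-1}\Phi^j(t_0-\cdot)$ is an atom of order one. So $D+C^2N$ is at most a constant times the optimal value of CBPDN with penalty weight $C$, taken over all real shifts of the ensemble's kernels. This is the continuous-shift form of the objective used as the experimental benchmark in [1].

Both theorems follow from one lemma. Write $[g]_p=\sum_IY_I(g)^p$. For $0<p\le1$, this quantity is subadditive, and $[\alpha g]_p=|\alpha|^p[g]_p$.

**Lemma 4.** *Let $0<p\le1$. The following hold with constants depending only on $\phi$ and $p$.*

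*(a) $\mathcal R(X)\le c\|X-g\|^2+2C^{2-p}[g]_p$ for every $g\in L^2(\mathbb R)$.*

*(b) $[S]_p\le c\,K^{1-p/2}\|S\|^p$ for every $K$-piece spline $S$.*

*(c) $[g]_p\le c$ for every atom $g$ of order $q$, provided $p(q+\frac12)>1$.*

**Proof:** (a) We have $\min(Y_I(X),C)\le Y_I(X-g)+\min(Y_I(g),C)$. Square this, use $\min(y,C)^2\le C^{2-p}y^p$, and sum with Lemma 2.

(b) Let $P$ be a polynomial of degree less than $r$ on an interval of length $\ell$, extended by zero. Then $\|P\|_\infty\le c\ell^{-1/2}\|P\|$ and $\|P\|_1\le\ell^{1/2}\|P\|$. Hence, at scale $j$,
$$Y_I(P)\le c\,\|P\|\min(h_j/\ell,\ \ell/h_j)^{1/2}.$$
The convolution $\Phi^j*P(t)$ vanishes unless $(t-h_j,t)$ contains an endpoint of the interval. So at most four cells per scale contribute, and $[P]_p\le c\|P\|^p$. Sum over the pieces of $S$ and apply Hölder's inequality.

(c) Since $q\le r$, the $q$-fold primitive $\phi_q$ of $\phi$ is supported in $[0,1]$, and $|\phi_q|\le1$. We have
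$$\Phi^j*g=h_j^{q-1/2}\,\phi_q(\cdot/h_j)*g^{(q)} .$$
For the cell starting at $kh_j$, the value $Y_I(g)$ is thus at most $h_j^{q-1/2}$ times the mass of $|g^{(q)}|$ on $[(k-1)h_j,(k+1)h_j]$. The sum of $Y_I(g)$ over scale $j$ is therefore at most $3(h_j/\ell)^{q-1/2}$.

If $h_j\le\ell$, at most $4\ell/h_j$ of these terms are nonzero. By Hölder's inequality, their $p$th powers sum to at most $4(h_j/\ell)^{p(q+1/2)-1}$. If $h_j>\ell$, at most four terms are nonzero. Each is at most $V(\ell/h_j)^{1/2}$, because $\|g\|_1\le\ell^{1/2}$. Both series over $j$ converge geometrically. $\square$

**Proof of Theorem 3:** For $k\ge0$, choose a $2^k$-piece spline $S_k$ with $\|X-S_k\|\le2U2^{-ks}$, and put $S_{-1}=0$. The difference $S_k-S_{k-1}$ has at most $2^{k+1}$ pieces and norm at most $cU2^{-ks}$.

Take $p=1/(s+1)$, so that $\gamma=1-p(s+\frac12)>0$, and choose $m$ with $2^m\le n<2^{m+1}$. Lemma 4(b) gives
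$$[S_m]_p\le cU^p\sum_{k=0}^m2^{k\gamma}\le cU^pn^\gamma .$$
By Lemma 4(a) and the choice of $C$,
$$\mathcal R(X)\le cU^2n^{-2s}+cC^{2-p}U^pn^\gamma\le cU^2n^{-2s}=cC^2n .$$
Theorem 1 gives both bounds. $\square$

**Proof of Theorem 4:** By Lemma 4(c), $[\sum_k\alpha_kg_k]_p\le c\sum_k|\alpha_k|^p$. Apply Lemma 4(a) and Theorem 1. $\square$

## VI. Optimality Among All Causal Codes

We now drop all structure from the encoder. An *event code* emits finitely many events, each consisting of a time and an arbitrary message. The encoder and decoder may share a random seed. For each seed, the events in $[0,t]$ must be determined by $X$ on $[0,t]$. The code has *latency $\Delta\ge0$* if $X^*$ on $[0,t-\Delta]$ is determined by the seed and the events in $[0,t]$.

Here $N$ counts events. The model includes recurrent spiking networks, and predictive coders that transmit exact real numbers.

**Theorem 5 (Optimality Theorem).**

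*(a) Let $A\ge1$, $K\ge1$ and $\sigma>0$. Suppose an event code of latency $\Delta$ has $\mathbb ED\le A\sigma^2$ for every $X\in\mathcal F$ within distance $\sigma$ of a $K$-piece step function. Then for some such $X$,*
$$\mathbb EN\ge\frac K4\left\lfloor\frac{\log\min\{b^2\tau/(2\sigma^2),\ \tau/(K\Delta)\}}{\log(16A)}\right\rfloor,$$
*where the second entry of the minimum is infinite if $\Delta=0$.*

*(b) Let $Un^{-s}\le b\sqrt\tau$. Suppose a zero-latency event code has $\mathbb EN\le n/4$ for every $X$ satisfying the hypotheses of Theorem 3. Then $\mathbb ED\ge U^2n^{-2s}/2$ for some such $X$.*

**Import and Proof Idea:** Fix $A\ge1$ at least as large as the constant of Theorem 2(b), and let $b^2\tau/\sigma^2$ be large. Consider the least worst-case number of events with which a zero-latency code can achieve distortion $A\sigma^2$ on $\{X\in\mathcal F:\sigma_K(X)\le\sigma\}$. Theorems 2(b) and 5(a) show that this number is
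$$\Theta\big(K\log(b^2\tau/\sigma^2)\big),$$
and that uncoupled neurons attain it. Recurrence and richer messages can save only a constant factor.

The hard signals approach each final level through ever smaller corrections, held for ever longer times. An offline coder can ignore the corrections, but a causal coder has to follow them.

**Lemma 5.** *Let $J_k=(x_k,x_k']$, $1\le k\le m$, be disjoint intervals in $[0,\tau]$, each longer than $\Delta$. Suppose that $g_k$ vanishes on $[0,x_k]$ and that $\int_{x_k}^{x_k'-\Delta}g_k^2\ge e$. Let $X=\sum_k\varepsilon_kg_k$ with independent uniform signs. For any event code of latency $\Delta$, the number $N'$ of events in $\bigcup_kJ_k$ satisfies*
$$\mathbb ED+2e\,\mathbb EN'\ge me .$$

**Proof:** Fix the seed and all signs except $\varepsilon_k$. The two resulting signals agree up to $x_k$, and so do their events.

If either signal produces an event in $J_k$, the average number of events there is at least $1/2$. Otherwise the two reconstructions agree up to $x_k'-\Delta$. The signals differ by $2g_k$, so the parallelogram law shows that their average distortion on $J_k$ is at least $e$. In both cases $J_k$ contributes at least $e$ to the left side. Take expectations and sum over $k$. $\square$

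**Proof of Theorem 5:** (a) Put $\rho=16A$, and let $n$ be the integer part in the statement. We may assume $n\ge1$. Set
$$e=\frac{\rho\sigma^2}{8Kn},\qquad \ell_k=\frac{\tau}{2K}\rho^{k-n},\qquad a_k=\sqrt{2e/\ell_k}\qquad(1\le k\le n).$$
Divide $[0,\tau]$ into $K$ equal blocks. Starting at the left end of each block, place consecutive intervals of lengths $\ell_1,\dots,\ell_n$. They fit because $\sum_k\ell_k\le\tau/K$. To the $k$th interval, assign the function equal to $a_k$ from the start of that interval to the end of its block, and zero elsewhere.

Since $\rho^n\le\tau/(K\Delta)$, we have $\ell_1\ge2\Delta$. These $Kn$ functions therefore satisfy the hypotheses of Lemma 5.

We check that every signed sum $X$ is admissible. Since $a_{k+1}\le a_k/4$ and $\rho^n\le b^2\tau/(2\sigma^2)$,
$$|X|^2\le4a_1^2=\frac{2\sigma^2\rho^n}{n\tau}\le b^2 .$$
On each block, approximate $X$ by its final value in that block. The error vanishes from the $n$th interval onward. On the $k$th interval, for $k<n$, it is at most $2a_{k+1}$ and has energy at most $4a_{k+1}^2\ell_k=8e/\rho$. The total is at most $8Kne/\rho=\sigma^2$, as required.

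Thus $\mathbb ED\le A\sigma^2=Kne/2$. Lemma 5 gives $\mathbb EN\ge Kn/4$ on average over the signs, and hence for some choice of signs.

(b) Divide $[0,\tau]$ into $n$ equal intervals $J_k$, and let $g_k=Un^{-s}\tau^{-1/2}\mathbf 1_{J_k}$. Each signed sum lies in $\mathcal F$, has norm $Un^{-s}$, and has $\sigma_K=0$ for $K\ge n$. So it satisfies the hypotheses of Theorem 3. Lemma 5 with $e=U^2n^{-2s-1}$ gives $\mathbb ED\ge ne/2$. $\square$

The dependence of the event times on the signal is essential. A zero-latency code with $n$ predetermined event times has a gap $J$ of length at least $\tau/(n+1)$. It has $D\ge b^2\tau/(n+1)$ on one of the two signals $\pm b\mathbf 1_J$. Already for $K=3$, it needs order $b^2\tau/\sigma^2$ events, where the spike code needs order $\log(b^2\tau/\sigma^2)$.

## VII. Sustained Tones

A *gated tone* is a function $a\cos(\omega t+\theta)\mathbf 1_J(t)$, where $J\subseteq[0,\tau]$ is an interval. For signals in $\mathcal F$ that are sums of $K$ gated tones with $\omega=0$, Theorem 2(a) with $C=\lambda$ gives
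$$D+\lambda^2N\le\kappa\,\lambda^2K\tag{10}$$
with $\kappa=O(\log(2+b^2\tau/\lambda^2))$. This fails once all frequencies are allowed.

**Theorem 6 (Tone Theorem).** *Consider any finite ensemble obeying (1), with arbitrary parameters $C_j,M_j,d_j>0$ and arbitrary $L^2$ kernels $\Phi^j$ of compact support in $[0,\infty)$. Let $0<\beta\le1$, and assume $d_j\ge\beta\tau$ whenever $\Phi^j$ is not supported in $[0,\tau/2]$. Suppose that, for some $\lambda>0$ and $\kappa\ge1$, a deterministic zero-latency decoder satisfies (10) for every $K\ge1$ and every $X\in\mathcal F$ that is a sum of $K$ gated tones. Then*
$$\kappa\ge c\,(\beta b^2\tau/\lambda^2)^{1/7},$$
*where $c>0$ is an absolute constant.*

**Import and Proof Idea:** Tracking brief pulses requires a sensitive neuron with a short refractory period. Some tone keeps that neuron firing, and no other neuron can silence it. The ensemble of Section II meets the condition on long kernels with $\beta=\delta/2$.

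The obstruction comes from the architecture. A sum of $K$ gated tones is analytic between at most $2K$ breakpoints. An unrestricted encoder can inspect the current analytic formula every $\lambda^2/b^2$ time units and send it if it has changed. If the decoder continues that formula, clipped to $[-b,b]$, then (10) holds with $\kappa=10$.

**Proof:** Rounding up, we may assume that $\kappa$ is an integer. Constants in this proof are absolute.

*Few neurons respond to small signals.* Let $B_j=b\sup_{0\le t\le\tau}|\int_0^t\Phi^j|$. By (10), each of the signals $\pm b\mathbf 1_{[0,\tau]}$ causes at most $\kappa$ spikes. Hence at most $2\kappa$ neurons have $B_j\ge C_j$. By Lemma 1(a), every neuron has $B_j\le C_j+\kappa M_j$.

Suppose $X\in\mathcal F$ has total variation at most $b/(4\kappa)$ on $\mathbb R$. Integration by parts gives, on $[0,\tau]$,
$$|\Phi^j*X|\le\frac{B_j}{4\kappa}\le\frac{C_j+M_j}{4}.$$
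So at most $2\kappa$ neurons fire. Any neuron that fires has $C_j\le M_j/3$, and hence a drive at most $M_j/2$. By Lemma 1(c), its spikes are more than $d_j/2$ apart.

*One of these neurons is fast.* Set $K=12\kappa$, $a=b/(8\kappa K)$ and $w=4\kappa\lambda^2/a^2$. Then $Kw=c\kappa^6\lambda^2/b^2$. If $2Kw\ge\beta\tau$, the conclusion follows. Assume therefore that $2Kw<\beta\tau$.

For $1\le k\le K$, let $g_k$ be the positive half-sine of amplitude $a$ on $((k-1)w,kw]$. It is a gated tone of energy $2\kappa\lambda^2$. Every signed sum $X$ of these pulses has total variation at most $2Ka=b/(4\kappa)$, and (10) gives $D\le\kappa\lambda^2K$.

By Lemma 5, some such $X$ causes at least $K/4=3\kappa$ spikes in $(0,Kw]$. Some neuron $j$ thus fires twice there, so $d_j<2Kw<\beta\tau$. In particular, its kernel is supported in $[0,\tau/2]$.

*A tone overdrives this neuron.* The Cauchy–Schwarz inequality with weight $\xi^2+\|g_k'\|^2/\|g_k\|^2$ gives
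$$\frac1{2\pi}\|\hat g_k\|_1\le(\|g_k\|\,\|g_k'\|)^{1/2}\le2a .$$
Since neuron $j$ fires on $X$, Fourier inversion yields
$$C_j\le2Ka\,\sup_\xi|\hat\Phi^j(\xi)|\le\frac b4\sup_\xi|\hat\Phi^j(\xi)| .$$
Choose $\omega$ with $b|\hat\Phi^j(\omega)|\ge2C_j$, and present the signal $b\cos(\omega t+\theta)\mathbf 1_{[0,\tau]}$. At each $t\in[\tau/2,\tau]$, the drive is at least $C_j$ for at least one third of the phases $\theta$. For some phase, it is therefore at least $C_j$ on a set of times of measure at least $\tau/6$.

Lemma 1(b), together with (10) for this single tone, gives
$$\kappa\ge N\ge\frac{\tau}{6d_j}\ge\frac{\tau}{12Kw}=\frac{c\,b^2\tau}{\kappa^6\lambda^2}.$$
The theorem follows. $\square$

## VIII. Conclusion

For bounded signals close to free-knot splines, a dyadic layer of uncoupled convolve-then-threshold neurons is an order-optimal zero-latency code in the worst case. It loses one logarithm against the best offline approximation, and every zero-latency code must lose the same. For power-law approximation rates it loses only a constant. For sustained tones, under the condition of Theorem 6, the architecture incurs a polynomial loss that more general causal encoders avoid.

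The constants have not been optimized and may be large for narrowband kernels, so these results do not predict the audio measurements in [1]. The decoder is stable and causal, but its memory is unbounded, and its running time has not been analyzed.

## Appendix: Proof of Lemma 2

For continuous $u\in L^2(\mathbb R)$ and $a>0$, let $|u|_a^2=\frac1{2\pi}\int|a\xi|^{3/2}|\hat u(\xi)|^2d\xi$. We first show that
$$\|\omega_au\|\le c\,|u|_a\tag{11}$$
with an absolute constant.

Assume the right side is finite, so that $\hat u\in L^1$. Write $u=\sum_{k\ge0}u_k$, where $\hat u_0$ is the restriction of $\hat u$ to $|a\xi|\le1$, and $\hat u_k$ is its restriction to $2^{k-1}<|a\xi|\le2^k$ for $k\ge1$. The series converges uniformly.

Let $J=[t-a,t+a]$. Since $\omega_au_0(t)\le\int_J|u_0'|$, we have $\|\omega_au_0\|\le2a\|u_0'\|\le2|u|_a$. For $k\ge1$,
$$\tfrac14\,\omega_au_k(t)^2\le\sup_J|u_k|^2\le\frac1{2a}\int_J|u_k|^2+2\int_J|u_ku_k'| .$$
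Integrating in $t$ and using $a\|u_k'\|\le2^k\|u_k\|$ gives $\|\omega_au_k\|^2\le20\cdot2^k\|u_k\|^2$. Also, $\|u_k\|\le2^{-3(k-1)/4}|u|_a$. Thus $\|\omega_au_k\|\le c2^{-k/4}|u|_a$, and summing over $k$ proves (11).

Zero mean and bounded variation give $|\hat\phi(\xi)|\le\min(|\xi|,V/|\xi|)$. Consequently,
$$\sup_\xi\sum_j\big(1+|h_j\xi|^{3/2}\big)|\hat\phi(h_j\xi)|^2\le c .$$
Each $f_j$ is continuous, and $|\hat f_j(\xi)|^2=h_j|\hat\phi(h_j\xi)|^2|\hat f(\xi)|^2$. Plancherel's theorem gives the first inequality of the lemma. Applying (11) to $f_j$, with $ah_j$ in place of $a$, gives the second.

Finally, $Y_I(f)\le|f_j(t)|+\omega_{h_j}f_j(t)$ for every $t$ in the full dyadic interval that defines $I$. Square, average over that interval, and sum over all cells. The first two inequalities then give the third. $\square$

## References

[1] A. Chattopadhyay and A. Banerjee, "Robust online reconstruction of continuous-time signals from a lean spike train ensemble code," arXiv:2408.05950, 2024.

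[2] B. A. Olshausen and D. J. Field, "Emergence of simple-cell receptive field properties by learning a sparse code for natural images," *Nature*, vol. 381, 1996.

[3] E. C. Smith and M. S. Lewicki, "Efficient auditory coding," *Nature*, vol. 439, 2006.

[4] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Comput.*, vol. 20, 2008.

[5] P. T. P. Tang, T.-H. Lin, and M. Davies, "Sparse coding by spiking neural networks: Convergence theory and computational results," arXiv:1705.05475, 2017.

[6] A. A. Lazar and L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals," *IEEE Trans. Circuits Syst. I*, vol. 51, 2004.

[7] D. Gontier and M. Vetterli, "Sampling based on timing: Time encoding machines on shift-invariant subspaces," *Appl. Comput. Harmon. Anal.*, vol. 36, 2014.

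[8] R. Alexandru and P. L. Dragotti, "Reconstructing classes of non-bandlimited signals from time encoded information," arXiv:1905.03183, 2019.

[9] H. Naaman, Y. Kvich, and Y. C. Eldar, "Time-based sampling in shift-invariant spaces," arXiv:2611.38969, 2026.

[10] D. Carbajal and J. L. Romero, "Model agnostic signal encoding by leaky integrate and fire, performance and uncertainty," arXiv:2412.12994, 2024.

[11] J. E. Pedersen, T. Lindeberg, and P. Gerstoft, "Encoding and decoding temporal signals with spiking bandpass wavelets," arXiv:2605.09770, 2026.

[12] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[13] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, 1998.

[14] P. P. Petrushev, "Direct and converse theorems for spline and rational approximation and Besov spaces," in *Function Spaces and Applications*, Lecture Notes in Math. 1302, Springer, 1988.

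[15] V. S. Rychkov, "On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains," *J. London Math. Soc.*, vol. 60, 1999.

[16] H. G. Feichtinger and K. Gröchenig, "Banach spaces related to integrable group representations and their atomic decompositions, I," *J. Funct. Anal.*, vol. 86, 1989.

[17] K. Yi and Q. Zhang, "Multidimensional online tracking," *ACM Trans. Algorithms*, vol. 8, 2012.
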